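# In-degree, not mixing, sets the rate of the sparse and smooth estimator for additive auto-regressive networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $d$ time series in which the next value of each is a sum of a few unknown functions of the current values, plus standard Gaussian noise. For the convex sparse and smooth estimator, Zhou and Raskutti state an error bound of order $s(\log d/\sqrt{mT}+\sqrt{m/T}\,\epsilon_m^2)$, where $\epsilon_m$ is the univariate rate and the effective sample size $m\le T$ is set by the mixing rate. We show that this formula is sharp, but with a different $m$. Up to logarithmic factors, $m=\max(Te^{-R^2},1)$, where $R$ bounds the total input to a node and is at most the maximum in-degree. With this $m$, the bound holds without mixing, stationarity or any eigenvalue condition. We then construct networks with short memory on which no choice of tuning parameters does better. The bounds match up to constants for a rank-one kernel, and in the exponent for Sobolev kernels. In particular, the mixing-based bound fails on a 5-dependent network with in-degree $\lceil\sqrt{\log T}\rceil$.

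## 1 Introduction

Multi-variate time series, such as recordings from many neurons, are often modelled as networks in which each node responds to a few others. The responses are typically non-linear and saturate for large inputs. Zhou and Raskutti [16] proposed a sparse additive model for such data. Its Gaussian form is

$$X_{t+1,j}=v_j+\sum_{k=1}^d f^*_{j,k}(X_{t,k})+\xi_{t+1,j},\tag{1}$$

where the $\xi_{t,j}$ are independent standard normal variables and each $f^*_{j,k}$ lies in a reproducing kernel Hilbert space (RKHS).

They study the convex estimator of [7, 11]. For a node with $s$ parents, they state that its mean-squared error is at most

$$s\Big(\frac{\log d}{\sqrt{mT}}+\sqrt{\frac mT}\,\epsilon_m^2\Big)\tag{2}$$

up to logarithmic factors. Here $m$ counts nearly independent blocks of time. The bound moves from the independent-data rate at $m=T$ to the slow rate $T^{-1/2}$ at $m=1$. We ask which of these rates actually occur.

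Earlier work does not settle this. For independent observations, fast rates are proved under independence of the covariates or a compatibility condition [7, 11, 12], and similar conditions are imposed for additive time series [14]. Mixing can sometimes be confined to a burn-in time [17]. In parametric Bernoulli and Poisson networks, conditional variances yield an eigenvalue bound directly [6].

In the other direction, nearly collinear designs force the Lasso to the slow rate [3, 4, 15]. Bellec [2] separates two obstructions: small penalties fit the noise, and large penalties cause bias. Our lower bounds use both. In model (1), however, the design cannot be chosen freely. The network generates it and adds fresh noise to every coordinate at every step. The question is how much collinearity such a network can produce.

### 1.1 Our contributions

- We prove (2) with $m\approx\max(Te^{-R^2},1)$, where $R$ bounds the inputs to the *parents* of the node being fitted (Theorem 1). No mixing, stationarity, compatibility or fourth-moment condition is needed.
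- For a rank-one kernel and maximum in-degree $D$, we show that the worst-case error under the best tuning has exact order
$$s\min\Big\{De^{D^2/2}\,\frac{\log d}{T},\ \sqrt{\frac{\log d}{T}}\Big\}$$
in a high-dimensional regime (Theorem 2). The worst case is attained by a 5-dependent network. Hence the main theorem of [16] cannot hold with a constant independent of the network.
- For saturating Sobolev kernels, we find the exact error exponent for every $R=\sqrt{a\log T}$ (Theorem 3). Every exponent between the two extremes of (2) occurs.

Sections 2 and 3 give the notation, model and estimator. Section 4 states the results. Sections 5 and 6 prove Theorems 1 and 2, and the appendix contains the remaining proofs.

## 2 Preliminaries

Throughout, $d,T\ge2$ and $L=\log(dT)\le T$. The letters $c,C$ denote positive constants. They are absolute, except that in the Sobolev case they may depend on the fixed parameters of Theorem 3.

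### 2.1 Reproducing kernel Hilbert spaces

Let $\mathcal H$ be the RKHS on $\mathbb R$ of a kernel

$$\mathcal K(x,x')=\sum_{i\ge1}\mu_i\Phi_i(x)\Phi_i(x'),\qquad \mu_i\ge0,\quad\sum_i\mu_i\le1,\quad|\Phi_i|\le1.$$

The $\Phi_i$ are measurable and need not be orthogonal. Note that $\|g\|_\infty\le\|g\|_{\mathcal H}$. Define $\gamma_m>0$ by

$$\sum_i\log(1+\mu_i/\gamma_m^2)+L=m\gamma_m^2.\tag{3}$$

Up to logarithmic factors, $\gamma_m^2$ equals $\epsilon_m^2+L/m$ in the notation of [16]. Thus (2) reads $s\sqrt{m/T}\,\gamma_m^2$.

The lower bounds use two saturating kernels.

- The *sign kernel* is $\mathcal K(x,x')=\operatorname{sgn}(x)\operatorname{sgn}(x')$.
- The *Sobolev kernel* of order $\alpha>1/2$ has $\mu_i=i^{-2\alpha}/\zeta(2\alpha)$ and $\Phi_i(x)=\cos(\pi i(1-[x])/2)$, where $[x]$ is $x$ clipped to $[-1,1]$. These $\Phi_i$ are orthonormal in $L^2([-1,1],dx)$ and have integral zero there.

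### 2.2 Mixing and overlap

A sequence is *$\ell$-dependent* if $(X_u)_{u\le t}$ and $(X_u)_{u>t+\ell}$ are independent for every $t$. Its $\beta$- and $\phi$-mixing coefficients then vanish beyond lag $\ell$.

Let $\varphi$ be the standard normal density and put $\kappa(R)=\mathbb P(|N(0,1)|\ge R)$. For $|\theta|\le R$,

$$\varphi(x-\theta)\ge\varphi(|x|+R)=\kappa(R)\,\nu(x),\tag{4}$$

where $\nu$ is a probability density. So $\kappa(R)$ is the overlap of all Gaussian laws with input in $[-R,R]$, a quantity familiar from amplitude-constrained channels [10]. We have $\kappa(R)\le\min(R^{-2},e^{-R^2/2})$, and $\kappa(R)\asymp e^{-R^2/2}/R$ for $R\ge1$.

## 3 Model and estimator

### 3.1 The network model

We observe (1) up to time $T+1$. The initial state $X_0$ is arbitrary and independent of later noise. Write $F_j^*(x)=\sum_kf^*_{j,k}(x_k)$ for the input to node $j$. Its parents are $S_j=\{k:f^*_{j,k}\ne0\}$, with $s_j=|S_j|$ and $s_{\max}=\max_js_j$.

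Let $\mathbb E_t$ denote expectation given $X_0,\dots,X_t$. Given the past, the coordinates of $X_t$ are independent.

### 3.2 The sparse and smooth estimator

For $a,b\in\mathbb R^T$ with averages $\bar a,\bar b$, put

$$\langle a,b\rangle_T=\frac1T\sum_{t=1}^T(a_t-\bar a)(b_t-\bar b),\qquad\|a\|_T^2=\langle a,a\rangle_T.$$

Functions are identified with their values on the data. With $y_t=X_{t+1,j}$, the estimator $\hat F_j$ is any minimizer of

$$\tfrac12\|y-F\|_T^2+P(F),\qquad P(F)=\sum_{k=1}^d\big(\lambda_T\|f_k\|_T+\lambda_H\|f_k\|_{\mathcal H}\big),\tag{5}$$

over *feasible* $F=\sum_kf_k(x_k)$, meaning that $\|f_k\|_{\mathcal H}\le1$ for all $k$.

This is the estimator of [16], with one change. That paper assumes that all functions are centered in the population. We center them empirically, which amounts to fitting an intercept. Theorem 2 covers both conventions.

## 4 Main results

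### 4.1 Assumptions

**Assumption 1 (Bounded components).** $\|f^*_{k,l}\|_{\mathcal H}\le1$ for all $k,l$.

**Assumption 2 (Input range).** $\|F_k^*\|_\infty\le R$ for every parent $k\in S_j$.

*Remark.* Assumption 1 is made in [16], and it implies Assumption 2 with $R=s_{\max}$. For that choice, $\kappa(R)\le s_j^{-2}$.

### 4.2 Main theorems

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $s_j\ge1$. Put*

$$\kappa=\min\{\kappa(R),s_j^{-2}\},\qquad m=\max\{\kappa^2T,L\}.$$

*There are absolute constants $C_1,C_2,C_3$ such that the choice $\lambda_T=C_1\sqrt{m/T}\,\gamma_m$ and $\lambda_H=C_2\sqrt{m/T}\,\gamma_m^2$ gives*

$$\|\hat F_j-F_j^*\|_T^2\le C_3\,s_j\sqrt{m/T}\,\gamma_m^2$$

*with probability at least $1-1/T$.*

For the lower bounds, let $\mathcal E_j$ be the infimum of $\|\hat F_j-F_j^*\|_T^2$ over all $\lambda_T,\lambda_H\ge0$ and all minimizers of (5). A lower bound on $\mathcal E_j$ applies to every tuning rule, even one that knows $F_j^*$.

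**Theorem 2.** *Take the sign kernel. Let $T\to\infty$ with $d\ge T^2$ and $L\le\sqrt T$. Let $s,D$ be integers, possibly depending on $T$, with $2\le s\le\min(D,\log T)$. Put $m=\max\{\kappa(D)^2T,L\}$. There are stationary, 5-dependent networks satisfying Assumption 1, with $s_{\max}\le D$ and $s_j\le s$, such that*

$$\mathbb P\Big(\mathcal E_j\ge c\,\frac{sL}{\sqrt{mT}}\Big)\to1.$$

*The same holds if the centering is dropped from $\langle\cdot,\cdot\rangle_T$.*

For the Sobolev kernel, define

$$\chi(a)=\frac12+\frac{(1-a)_+}{2}\cdot\frac{2\alpha-1}{2\alpha+1}.$$

**Theorem 3.** *Take the Sobolev kernel of order $\alpha$. Fix $a>0$, $b\ge\alpha+2$ and $\chi'>\chi(a)$, and let $d=\lceil T^b\rceil$. There are stationary, $O(\log T)$-dependent networks satisfying Assumption 1, with*

$$s_j=4,\qquad s_{\max}=O(\sqrt{\log T}),\qquad\max_k\|F_k^*\|_\infty\le\sqrt{a\log T},$$

*such that $\mathbb P(\mathcal E_j\ge T^{-\chi'})\to1$.*

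We make three comments.

- **Consequence for [16].** Take $s=2$, $d=T^2$ and $D=\lceil\sqrt{\log T}\rceil$ in Theorem 2. The network meets the assumptions of [16]. Its noise is Gaussian, its single eigenfunction is centered with modulus one, and the fourth-moment condition holds with constant 4. It mixes at every algebraic rate, with constants independent of $T$. Corollary 1 of [16] would give error $O(T^{-1+\eta})$ for every $\eta>0$, but the error is at least $c\sqrt{\log T/T}$.
- **The step that fails.** Section 5.6 of [16] uses the population inequality $\sum_{k\in S_j}\|\Delta_k\|_2\le\sqrt{s_j}\,\|\sum_{k\in S_j}\Delta_k\|_2$. This is valid for independent coordinates, whereas those of $X_t$ are only conditionally independent. Theorem 1 gives a valid replacement for Gaussian networks.
- **Scope.** The lower bounds concern the estimator (5) and the two stated kernels. They are not minimax bounds: by a routine argument, (15) below with $m=T$ gives error $Cs_j\gamma_T^2$ for exhaustive search over supports. We do not know whether a polynomial-time estimator can avoid the loss on every network.

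### 4.3 Examples

For the sign kernel, (3) gives $\gamma_m^2\asymp L/m$. Theorem 1 with $R=D$ and Theorem 2 therefore match.

**Corollary 1.** *In the regime of Theorem 2, the worst-case order in probability of $\mathcal E_j$, over networks satisfying Assumption 1 with $s_{\max}\le D$ and $1\le s_j\le s$, is*

$$s\min\big\{De^{D^2/2}L/T,\ \sqrt{L/T}\big\}.$$

*The order is the same for arbitrary networks and for 5-dependent ones.*

For the Sobolev kernel, the sum in (3) is at most $C\gamma_m^{-1/\alpha}$. Hence $\gamma_m^2\le C(m^{-2\alpha/(2\alpha+1)}+L/m)$. If $R=\sqrt{a\log T}$ and $s_j$ is bounded, then $m=T^{(1-a)_++o(1)}$.

**Corollary 2.** *In the regime of Theorem 3, the worst-case error exponent, over networks satisfying Assumptions 1 and 2 with $R=\sqrt{a\log T}$ and $1\le s_j\le4$, is exactly $\chi(a)$.*

As $a$ increases from 0 to 1, the exponent falls linearly from the independent-data value $2\alpha/(2\alpha+1)$ to $1/2$. It then stays at $1/2$.

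## 5 Proof of the upper bound (Theorem 1)

We drop the index $j$ and write $S,s,F^*,\hat F$, with components $f_k^*$ and $\hat f_k$. Put $\Delta_k=\hat f_k-f_k^*$, $\Delta=\sum_k\Delta_k$ and $w_t=\xi_{t+1,j}$. Let $\gamma=\gamma_m$ and $\lambda_0=\sqrt{m/T}\,\gamma$.

### 5.1 Setting up the basic inequality

Comparing $\hat F$ with $F^*$ in (5) gives

$$\tfrac12\|\Delta\|_T^2+P(\hat F)\le\langle w,\Delta\rangle_T+P(F^*).\tag{6}$$

Write $W_T=\sum_{k\notin S}\|\Delta_k\|_T$ and $W_H=\sum_{k\notin S}\|\Delta_k\|_{\mathcal H}$.

### 5.2 Bounding the noise term

**Lemma 1.** *With probability at least $1-1/(2T)$, every additive $\Delta$ with $\max_k\|\Delta_k\|_{\mathcal H}\le2$ satisfies*

$$\langle w,\Delta\rangle_T\le C\lambda_0\big(\sqrt s\,\|\Delta\|_T+s\gamma+W_T+\gamma W_H\big).$$

The individual norms $\|\Delta_k\|_T$ for $k\in S$ do not appear. Collinearity therefore enters only through the penalty.

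### 5.3 Using the overlap

We handle the penalty with a dual certificate, in the spirit of the source conditions of [5]. The overlap (4) lets us construct one explicitly. Let $\sigma_k=\|f_k^*\|_T$ and $S'=\{k\in S:\sigma_k>\gamma\}$. Put $h_k=f_k^*/\sigma_k$ for $k\in S'$, and $h_k=0$ otherwise.

**Lemma 2.** *With probability at least $1-1/(2T)$, there is $z\in\mathbb R^T$ with $\|z\|_T^2\le Cs\sqrt{T/m}$ such that, for all nodes $l$ and all $g\in\mathcal H$,*

$$\big|\langle z-h_l(X_{\cdot,l}),\,g(X_{\cdot,l})\rangle_T\big|\le C\gamma\|g\|_{\mathcal H}.$$

### 5.4 Finishing the proof

For $k\in S'$, Cauchy–Schwarz gives $\|f_k^*\|_T-\|\hat f_k\|_T\le-\langle h_k,\Delta_k\rangle_T$. For $k\in S\setminus S'$, the same difference is at most $\gamma$. Lemma 2 then yields

$$\sum_k\big(\|f_k^*\|_T-\|\hat f_k\|_T\big)\le\|z\|_T\|\Delta\|_T+C\gamma(s+W_H)-W_T.$$

Also $\sum_k(\|f_k^*\|_{\mathcal H}-\|\hat f_k\|_{\mathcal H})\le s-W_H$. Insert these two bounds and Lemma 1 into (6). Taking $C_1$ large makes the coefficient of $W_T$ negative. Taking $C_2$ large then does the same for $W_H$. Since $m\le T$, what remains is

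$$\|\Delta\|_T^2\le C\lambda_0\sqrt s\,(T/m)^{1/4}\|\Delta\|_T+Cs\lambda_0\gamma.$$

Because $\lambda_0\sqrt{T/m}=\gamma$, this gives $\|\Delta\|_T^2\le Cs\lambda_0\gamma$. ∎

## 6 Proof of the lower bound (Theorem 2)

Every step holds with or without centering. "With high probability" means with probability tending to one. None of the events below depends on the tuning parameters.

### 6.1 Building the network

Our networks have $v=0$ and are *layered*: each edge goes from one layer to the next. The variables $X_{u+r,k}$, with $k$ in layer $r$, form *wave* $u$. In the stationary version, distinct waves use disjoint noise variables and are i.i.d. A network with layers $0,\dots,\ell$ is therefore $\ell$-dependent. A node with no incoming or outgoing edges is called *idle*.

Put $\kappa=\sqrt{m/T}$ and choose $R\le D$ with $\kappa(R)=\kappa$. For large $T$,

$$2\le R\le\sqrt{\log T},\qquad L/T\le\kappa^2,\qquad s\kappa\le1,\qquad s\sqrt{L/T}=o(1).\tag{7}$$

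Let $B=\lceil R\rceil\le D$ and $x_{t,l}=\operatorname{sgn}X_{t,l}$. We copy the sign of a root node by majority votes, following von Neumann [13]. An *amplifier* attached to a root in layer 0 has $B^3$, $B^2$, $B$ and $1$ nodes in layers 1 to 4, wired as follows.

- Each node of layer 1 has the sign of the root as its input.
- Each node of layers 2 and 3 has as input the sum of the signs of its own $B$ nodes in the previous layer. These parent sets are disjoint.
- The node of layer 4, called the output, has as input $R/B$ times the sum of the signs in layer 3.

**Lemma 3.** *Let $p$ be the probability that the output and the root have different signs in a given wave. Then $p(1-p)\asymp\kappa$.*

Take $q=\lfloor s/2\rfloor$ roots. Attach two amplifiers to root $i$, with outputs $k_i$ and $k_i'$. Place node $j$ in layer 5, with

$$F^*=\sum_{i\le q}e_i,\qquad e_i=x_{k_i}-x_{k_i'}.$$

The remaining nodes, at least $d/2$ of them, are idle. All signs have mean zero by symmetry.

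Given the sign of their root, the two outputs are independent. So $\omega=\mathbb P(e_i\ne0)=2p(1-p)\asymp\kappa$. At any fixed time, each pair of outputs is independent of all other coordinates. Therefore

$$\mathbb Ee_i^2=4\omega,\qquad\mathbb Ee_ix_{k_i}=-\mathbb Ee_ix_{k_i'}=2\omega,\qquad\mathbb Ee_ix_l=0\ \text{ for all other }l.\tag{8}$$

### 6.2 Ruling out small penalties

Let $\varepsilon_t=\operatorname{sgn}w_t$. Since $\sqrt{2/\pi}>0.79$, with high probability $\|w\|_T\le2$ and $\langle w,\varepsilon\rangle_T\ge0.79$. The next lemma holds on this event for any kernel.

**Lemma 4.** *If $G$ is feasible, uses only idle nodes, and satisfies $\|G-\varepsilon\|_T\le0.01$, then*

$$P(G)+P(F^*)+2\|\Delta\|_T\ge\tfrac14.$$

*Proof.* Comparing $\hat F$ with $F^*+G$ in (5) gives

$$\langle w,G\rangle_T-\tfrac12\|G\|_T^2\le\langle w,\Delta\rangle_T+P(F^*)+P(G).$$

The left side is at least $0.77-\tfrac12(1.01)^2>\tfrac14$. ∎

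Let $\tau=\sqrt{L/(20T)}$. Call an idle node $l$ *aligned* if $T^{-1}\sum_t\varepsilon_tx_{t,l}\ge\tau$. Given $\varepsilon$, these events are independent. By Stirling's formula, each has probability at least

$$(2T)^{-1/2}e^{-T(\tau+2/T)^2}\ge d^{-2/5}$$

for large $T$. Since $d^{3/5}\gg T$, with high probability at least $T$ nodes are aligned.

Condition also on which nodes are aligned. Their vectors $(\varepsilon_tx_{t,l})_t$ are then i.i.d. and exchangeable in $t$, with coordinate mean $\tau'\ge\tau$. Let $G=(T\tau')^{-1}\sum_lx_l$, where the sum is over the first $T$ aligned nodes. Then $G$ is feasible, and $G(X_t)$ has mean $\varepsilon_t$ and variance at most $20/L$. So $\|G-\varepsilon\|_T\le0.01$ with high probability.

Put $\Lambda=\lambda_T+\lambda_H$. We have $P(G)\le\Lambda/\tau$ and $P(F^*)\le s\Lambda$. If $\Lambda\le\tau/16$, Lemma 4 and (7) give $\|\Delta\|_T\ge1/16$. This is more than we need, since $sL/\sqrt{mT}=o(1)$. From now on, assume $\Lambda>\tau/16$.

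### 6.3 Ruling out large penalties

For $I\subset\{1,\dots,q\}$, let $E_I=\sum_{i\in I}e_i$. Apply Bernstein's inequality on each residue class of $t$ modulo 6. Take a union bound over the at most $dT$ pairs $(I,l)$ and use (7). With high probability, for all $I$ and $l$,

$$\|E_I\|_T^2\le Cs\kappa,\qquad\big|\langle E_I,x_l\rangle_T-\mathbb EE_Ix_l\big|\le C\sqrt{s\kappa L/T},\qquad\tfrac12\le\|x_l\|_T\le1.\tag{9}$$

The noise $w$ is independent of the $e_i$, so $\mathbb E|\langle w,e_i\rangle_T|\le2/\sqrt T$. Hence $\sum_i|\langle w,e_i\rangle_T|=o(s\tau)$ with high probability.

Write $\hat F=\sum_l\hat\beta_lx_l$ with $|\hat\beta_l|\le1$, and $\Delta=\sum_l\delta_lx_l$. The penalty weight of each $|\hat\beta_l|$ lies in $[\Lambda/2,\Lambda]$. Call pair $i$ *recovered* if $\hat\beta_{k_i}>0>\hat\beta_{k_i'}$.

**Case 1: the set $I$ of recovered pairs has size at least $q/2$.** For $i\in I$ and small $u>0$, the function $\hat F-ue_i$ is feasible, and its penalty is smaller by at least $u\Lambda$. Optimality gives $\langle w-\Delta,e_i\rangle_T\ge\Lambda$. Summing over $I$,

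$$C\sqrt{s\kappa}\,\|\Delta\|_T\ge-\langle\Delta,E_I\rangle_T\ge cs\tau.$$

Thus $\|\Delta\|_T^2\ge csL/(\kappa T)$.

**Case 2: the set $I$ of pairs not recovered has size at least $q/2$.** For $i\in I$, we have $\delta_{k_i}-\delta_{k_i'}=\hat\beta_{k_i}-\hat\beta_{k_i'}-2\le-1$. By (8) and (9),

$$-\langle\Delta,E_I\rangle_T\ge2\omega|I|-C\sqrt{s\kappa L/T}\,\|\delta\|_1.$$

Inequality (6) gives $\tfrac12\Lambda\|\hat\beta\|_1\le s\Lambda+2\|\Delta\|_T$, so $\|\delta\|_1\le3s+64\|\Delta\|_T/\tau$. Therefore

$$cs\kappa\le C\sqrt{s\kappa}\,\big(\|\Delta\|_T+s\sqrt{L/T}\big).$$

By (7), $s^2L/T=o(s\kappa)$. Hence $\|\Delta\|_T^2\ge cs\kappa\ge csL/(\kappa T)$.

Since $\kappa T=\sqrt{mT}$, both cases give the theorem. ∎

## 7 Appendix

### 7.1 Proof of Theorem 3

We may assume $a\le1$ and $\chi'<1$. Put $\chi=\chi(a)$, $\eta=(\chi'-\chi)/2$, $\delta=T^{-\chi'/2}$ and $R=\sqrt{a\log T}$. Write $A\lesssim A'$ for $A\le T^{o(1)}A'$, uniformly in the tuning parameters. For $g=\sum_i\beta_i(g)\Phi_i$, we have $\|g\|_{\mathcal H}^2=\sum_i\beta_i(g)^2/\mu_i$.

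**Step 1: the network.** The function $\Phi_1$ is odd and nondecreasing, and equals 1 on $[1,\infty)$. Let $B=\lceil R/\sqrt{\mu_1}\rceil$ and $M=2\lceil2R^2\rceil$. Take layers $0,\dots,M$ of $B$ nodes each. Layer 0 has no parents. Every node of a later layer has input $(R/B)\sum_k\Phi_1(x_k)$, summed over the previous layer.

Along a wave, the common inputs $\theta_r$ of the layers form a symmetric Markov chain on $[-R,R]$. Suppose $\theta_r\ge0$. By monotonicity and the central limit theorem, $\theta_{r+1}\ge R^{1/4}$ with probability at least $1/3$ for large $R$. Given that event, $\theta_{r+2}=R$ except with probability at most $B\kappa(R^{1/4}-1)=o(1)$.

The chain leaves $\{\pm R\}$ with probability at most $B\kappa(R-1)$ per step. So $u_r=\mathbb P(|\theta_r|<R)$ satisfies

$$u_{r+2}\le\tfrac34u_r+2B\kappa(R-1),$$

which gives $u_M\le e^{-R^2/2+O(R)}$.

Label two nodes of layer $M$ as 1 and 2, and let $e=\Phi_1(x_1)-\Phi_1(x_2)$. Except with probability $\lesssim T^{-a/2}$, the two terms are equal and lie in $\{\pm1\}$. Hence, with high probability,

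$$\|e\|_T\lesssim T^{-a/4},\qquad\|\Phi_1(X_{\cdot,k})\|_T=1-o(1)\quad(k=1,2).\tag{10}$$

Add two parentless nodes 3 and 4. Choose $i_0$ with $\sqrt{\mu_{i_0}}\asymp\delta T^\eta$, and give node $j$ the input

$$F^*=\sqrt{\mu_1}\,e+\sqrt{\mu_{i_0}}\,\Phi_{i_0}(x_3)+\sqrt{\mu_1}\,\Phi_1(x_4).$$

The other $N=d-O(R^3)$ nodes are idle. With high probability $c\le\|F^*\|_T\le4$.

Node $j$ has no children, so $w$ is independent of its parents. With high probability, therefore, $|\langle w,g\rangle_T|\lesssim T^{-1/2}\|g\|_T$ for $g=F^*$, $e$ and $\Phi_{i_0}(x_3)$.

Suppose that some tuning gives $\|\Delta\|_T\le\delta$. We derive a contradiction on events of high probability that do not depend on the tuning.

**Step 2: a first bound on the penalty.** Comparing $\hat F$ with $(1-u)\hat F$ as $u\downarrow0$ gives

$$P(\hat F)\le\langle w-\Delta,F^*+\Delta\rangle_T\lesssim\delta.$$

Also $P(\hat F)\ge(\lambda_T+\lambda_H)\|\hat F\|_T$. Thus $\lambda_T+\lambda_H\lesssim\delta$, and $P(F^*)=o(1)$.

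**Step 3: the penalty must reach the noise level.** Let $\Psi_i(x)=\Phi_i(x)\mathbf 1\{|x|\le1\}/\varphi(x)$. Under $N(0,1)$, we have $\mathbb E\Psi_i=0$ and $\mathbb E\Psi_i\Phi_{i'}=\mathbf 1\{i=i'\}$. For a power of two $n\le\sqrt T$, define

$$G=\sum_{l\text{ idle}}g_l,\qquad g_l=\frac1{Nn}\sum_{i\le n}\Big(\sum_{u=1}^T\varepsilon_u\Psi_i(X_{u,l})\Big)\Phi_i.$$

Deterministically $\|g_l\|_{\mathcal H}\le Cn^\alpha T/N\le1$, so $G$ is feasible.

Condition on $\varepsilon$. In $Nn\,g_l(X_{t,l})$, the term $u=t$ has mean $n\varepsilon_t$ and is bounded by $Cn$. Given $X_{t,l}$, the other terms are independent and centered, each with variance at most $Cn$. Hence $\mathbb EG(X_t)=\varepsilon_t$, and

$$\mathbb Eg_l(X_{t,l})^2\le\frac{CT}{N^2n},\qquad\mathbb E\|g_l\|_{\mathcal H}^2\le\frac{Cn^{2\alpha}T}{N^2n},\qquad\mathbb E\|G-\varepsilon\|_T^2\le\frac{CT}{Nn}.$$

By Markov's inequality, with high probability the following hold for all $O(L)$ values of $n$:

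$$\|G-\varepsilon\|_T\le0.01,\qquad\sum_l\|g_l\|_T\le L^2\sqrt{T/n},\qquad\sum_l\|g_l\|_{\mathcal H}\le L^2n^\alpha\sqrt{T/n}.$$

Lemma 4 gives $P(G)\ge1/8$. Therefore

$$\lambda_T+n^\alpha\lambda_H\ge b_n:=\frac{\sqrt{n/T}}{8L^2}\qquad\text{for all powers of two }n\le\sqrt T.\tag{11}$$

**Step 4: the idle components are small.** Let $n$ be the least power of two with $b_n\ge2\lambda_T$. By Step 2, $n\lesssim T^{1-\chi'}$, which is polynomially smaller than $\sqrt T$. Then (11) gives $n^\alpha\lambda_H\ge b_n/2$. If $n>1$, minimality gives $\lambda_T\ge b_n/4$. If $n=1$, we use $\|g\|_T\le\|g\|_{\mathcal H}$. In both cases every single component $g$ satisfies

$$P(g)\ge\tfrac14b_n\big(\|g\|_T+n^{-\alpha}\|g\|_{\mathcal H}\big).\tag{12}$$

Put $\|g\|_A=\sum_i|\beta_i(g)|\sqrt{1+\log i}$. By Cauchy–Schwarz,

$$\|g\|_A\le C\sqrt{nL}\,\big(\|\beta(g)\|_2+n^{-\alpha}\|g\|_{\mathcal H}\big).$$

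At an idle node, $\operatorname{Var}g\ge\varphi(1)\|\beta(g)\|_2^2$. Apply Hoeffding's inequality to every $\Phi_i$ and $\Phi_i\Phi_{i'}$ at every idle node. With high probability, at all idle nodes and for all $g$,

$$\big|\|g\|_T^2-\operatorname{Var}g\big|\le C\sqrt{L/T}\,\|g\|_A^2.$$

Thus $\|\beta(g)\|_2\le C\|g\|_T+C(L/T)^{1/4}\|g\|_A$. The last term can be absorbed, because $\sqrt{nL}\,(L/T)^{1/4}=o(1)$. With (12), we get $\|g\|_A\lesssim\sqrt T\,P(g)$. By Step 2,

$$\sum_{l\text{ idle}}\|\hat f_l\|_A\lesssim\sqrt T\,\delta.\tag{13}$$

**Step 5: the coefficients are recovered.** Consider the pairs $(k,i)$ with $k\in\{1,2\}$ and $i\le L$, together with $(3,i_0)$. For each, let

$$z_t=\frac{\Phi_i(X_{t,k})\,\mathbf 1\{|X_{t,k}|\le1\}}{\varphi\big(X_{t,k}-F_k^*(X_{t-1})\big)}.$$

Then $\mathbb E_{t-1}z_t=0$ and $\mathbb E_{t-1}[z_tg(X_{t,l})]=\mathbf 1\{l=k\}\beta_i(g)$. Also $\mathbb E_{t-1}z_t^2\le V_k:=1/\varphi(\|F_k^*\|_\infty+1)$. Here $V_1,V_2\lesssim T^{a/2}$ and $V_3\le C$.

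For each of the $O(R^3)$ non-idle nodes $l$, subtract the conditional mean from $z_t\mathcal K(X_{t,l},\cdot)$. This gives $\mathcal H$-valued martingale differences with second moment at most $V_k$. Apply Markov's inequality to their averages, to $\bar z$, and to $\|z\|_T^2$. With high probability, $\|z\|_T\lesssim\sqrt{V_k}$ and

$$\big|\langle z,g(X_{\cdot,l})\rangle_T-\mathbf 1\{l=k\}\beta_i(g)\big|\lesssim\sqrt{V_k/T}\,\|g\|_{\mathcal H}.$$

The idle nodes are independent of $z$. Given $z$, apply Hoeffding's inequality to each basis function at each idle node. With high probability, $|\langle z,g(X_{\cdot,l})\rangle_T|\lesssim\sqrt{V_k/T}\,\|g\|_A$ for all idle $l$ and all $g$.

Now take $g=\Delta_l$, sum over $l$, and use (13) together with $|\langle z,\Delta\rangle_T|\le\|z\|_T\delta$. We obtain

$$|\beta_i(\Delta_k)|\lesssim\sqrt{V_k}\,\delta.\tag{14}$$

For $k=1,2$, the right side is polynomially small, since $a\le1$ and $\chi'>1/2$. The coefficients with $i>L$ have absolute sum at most $2(\sum_{i>L}\mu_i)^{1/2}$. Hence $\|\Delta_1\|_\infty$ and $\|\Delta_2\|_\infty$ are $o(1)$. For $k=3$, (14) gives $\beta_{i_0}(\hat f_3)\ge\sqrt{\mu_{i_0}}/2$.

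**Step 6: the contradiction.** Move $\hat F$ to $\hat F-ue$ for small $u>0$. Since $\beta_1(\hat f_1)>0>\beta_1(\hat f_2)$, both Hilbert norms decrease, so the move is feasible. By (10) and Step 5, both empirical norms decrease at rate $1-o(1)$. Optimality gives

$$\lambda_T\le\langle w-\Delta,e\rangle_T\lesssim T^{-a/4}\delta.$$

Next move $\hat f_3$ to $\hat f_3-u\Phi_{i_0}$. Its Hilbert norm decreases at rate at least $1/(2\sqrt{\mu_{i_0}})$, and its empirical norm increases at rate at most 1. Hence

$$\frac{\lambda_H}{2\sqrt{\mu_{i_0}}}\le\lambda_T+\langle w-\Delta,\Phi_{i_0}(X_{\cdot,3})\rangle_T\lesssim\delta,$$

so $\lambda_H\lesssim\delta^2T^\eta$.

Finally, take a power of two $n\asymp T^{(1-a)/(2\alpha+1)}$. The definition of $\chi$ gives

$$\sqrt{n/T}\asymp T^{-a/4-\chi/2}\asymp n^\alpha T^{-\chi}.$$

Since $\delta=T^{-\chi/2-\eta}$, the two bounds above yield $\lambda_T+n^\alpha\lambda_H\lesssim T^{-\eta}\sqrt{n/T}$. This contradicts (11). ∎

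### 7.2 Proof of Lemma 1

We use the self-normalized bound of [1, Chapter 3]. Let $\psi_t\in\ell^2$ be determined by $X_0,\dots,X_t$, and fix $\rho,x>0$. With probability at least $1-e^{-x}$, every $\beta\in\ell^2$ satisfies

$$\Big(\sum_tw_t\langle\beta,\psi_t\rangle\Big)^2\le\Big(\rho\|\beta\|^2+\sum_t\langle\beta,\psi_t\rangle^2\Big)\Big(\log\det\big(I+\rho^{-1}\textstyle\sum_t\psi_t\otimes\psi_t\big)+2x\Big).$$

For a set $U$ of $\min(2s,d)$ nodes, let $\psi_t$ list the features $1$ and $(\sqrt{\mu_i}\Phi_i(X_{t,k}))_i$ for each $k\in U$. Take $\rho=T\gamma^2$. Hadamard's inequality, (3) and $\gamma^{-2}\le T$ bound the log-determinant by $Csm\gamma^2$.

The centered function $g_k-\bar g_k$ has a coefficient vector of norm at most $\sqrt2\|g_k\|_{\mathcal H}$. Take a union bound over the at most $d^{2s}$ sets $U$. With probability at least $1-1/(2T)$, every additive $g$ with at most $2s$ components satisfies

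$$\langle w,g\rangle_T\le C\sqrt s\,\lambda_0\|g\|_*,\qquad\|g\|_*^2:=\|g\|_T^2+\gamma^2\sum_k\|g_k\|_{\mathcal H}^2.\tag{15}$$

We extend this by Maurey's sampling argument [9]. Let $N_k=\|\Delta_k\|_T+\gamma\|\Delta_k\|_{\mathcal H}$ and $W=\sum_{k\notin S}N_k$. Draw $k_1,\dots,k_s\notin S$ independently with probabilities $N_k/W$, and set

$$g=\sum_{k\in S}\Delta_k+\frac Ws\sum_{i\le s}\frac{\Delta_{k_i}}{N_{k_i}}.$$

If $W=0$, take $g=\Delta$. Then $\mathbb Eg=\Delta$ and $\mathbb E\|g\|_*^2\le\|\Delta\|_*^2+W^2/s$. Averaging (15) gives

$$\langle w,\Delta\rangle_T\le C\lambda_0\big(\sqrt s\,\|\Delta\|_*+W\big).$$

The lemma follows because $s\gamma^2\sum_k\|\Delta_k\|_{\mathcal H}^2\le4s^2\gamma^2+2s\gamma W\le(2s\gamma+W)^2$. ∎

### 7.3 Proof of Lemma 2

If $m=L$, then $\gamma\ge1$ and $S'$ is empty, so $z=0$ works. Otherwise $m=\kappa^2T$, and (3) gives $L/T\le\kappa^2\gamma^2$.

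**A martingale bound.** Let $Y_t$ be Hilbert-valued martingale differences with $\|Y_t\|\le B$. If $\sum_t\mathbb E_{t-1}\|Y_t\|^2\le V$ almost surely, then [8, Theorem 3.4] gives

$$\mathbb P\Big(\Big\|\sum_tY_t\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2Bx/3}\Big).$$

For general $Y_t$, stop before the predictable variance exceeds $V$, and take a union bound over dyadic $V\in[B^2,2TB^2]$. For any fixed $A$, with probability at least $1-(dT)^{-A}$,

$$\Big\|\frac1T\sum_tY_t\Big\|\le C_A\Big(\sqrt{\frac{vL}T}+\frac{BL}T\Big),\qquad v=\frac1T\sum_t\mathbb E_{t-1}\|Y_t\|^2.\tag{16}$$

In particular, consider adapted variables in $[0,B]$. Their average and the average of their conditional means are each at most twice the other plus $CBL/T$.

**The certificate.** For $k\in S$ and $b\in T^{-1}\mathbb Z\cap[-1,1]$, define

$$u_t=f_k^*(X_{t,k})-b,\qquad r_t=\frac{\nu(X_{t,k}-v_k)}{\varphi(\xi_{t,k})},\qquad z_t^k=u_t-r_t\,\mathbb E_{t-1}u_t.$$

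By (4), $0\le r_t\le1/\kappa$. The key property is that

$$\mathbb E_{t-1}[r_tg(X_{t,k})]=\int g(x)\nu(x-v_k)\,dx=:\nu_kg$$

does not depend on the past. In particular $\mathbb E_{t-1}r_t=1$, so

$$\mathbb E_{t-1}z_t^k=0,\qquad|z_t^k|\le4/\kappa,\qquad\mathbb E_{t-1}(z_t^k)^2\le4\,\mathbb E_{t-1}u_t^2/\kappa.$$

We apply (16) simultaneously over all nodes and all grid values $b$, which takes $O(d^2T^2)$ applications. We then let $b$ be a grid point nearest to the empirical mean of $f_k^*$, so that $|\bar u|\le1/T$. For $k\in S'$, we have $L/T\le\sigma_k^2$, and hence $T^{-1}\sum_t\mathbb E_{t-1}u_t^2\le C\sigma_k^2$.

**Its correlations.** The following are martingale differences, the second by conditional independence:

$$z_t^k,\qquad z_t^k\,\mathcal K(X_{t,l},\cdot)\quad(l\ne k),\qquad r_t(\mathbb E_{t-1}u_t)\big(\mathcal K(X_{t,k},\cdot)-\nu_k\mathcal K\big).$$

Here $\nu_k\mathcal K\in\mathcal H$ represents the functional $g\mapsto\nu_kg$. Each sequence has $B\le4/\kappa$ and $v\le C\sigma_k^2/\kappa$. By (16), each average has norm at most $C\sigma_k\sqrt\kappa\,\gamma$.

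For $l\ne k$, the first two sequences bound $\langle z^k,g(X_{\cdot,l})\rangle_T$. For $l=k$, the third bounds $T^{-1}\sum_t(z_t^k-u_t)(g(X_{t,k})-\nu_kg)$. Centering changes this last quantity by at most $2(|\bar z^k|+1/T)\|g\|_{\mathcal H}$. So, for every $l$,

$$\big|\langle z^k-\mathbf 1\{l=k\}f_k^*,\,g(X_{\cdot,l})\rangle_T\big|\le C\sigma_k\sqrt\kappa\,\gamma\|g\|_{\mathcal H}.$$

Set $z=\sum_{k\in S'}z^k/\sigma_k$. Since $s\sqrt\kappa\le1$, summing over $k$ gives the stated correlation bound.

**Its norm.** The diagonal terms satisfy

$$\frac1T\sum_t(z_t^k)^2\le\frac{C\sigma_k^2}\kappa+\frac{CL}{\kappa^2T}\le\frac{C\sigma_k^2}\kappa.$$

For distinct $k,l\in S'$, the products $z_t^kz_t^l$ are martingale differences with $B\le16/\kappa^2$ and $v\le C\sigma_k^2/\kappa^2$. Their average is at most $C(\sigma_k\gamma+\gamma^2)\le C\sigma_k\sigma_l$. Therefore

$$\|z\|_T^2\le C(s/\kappa+s^2)\le Cs/\kappa=Cs\sqrt{T/m}.\qquad∎$$

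### 7.4 Proof of Lemma 3

By symmetry, condition on a positive root. The nodes within each layer are then independent. Let $p_r$ be the probability that a node of layer $r$ is negative.

The input of the output node lies in $[-R,R]$, so both $p$ and $1-p$ are at least $\kappa/2$. This proves the lemma for bounded $R$. It remains to show that $p\le\kappa$ for large $R$.

We have $p_1=\kappa(1)/2<0.16$. For $r=1,2$ and $u>0$, Chernoff's bound gives

$$p_{r+1}\le e^{u^2/2}\big((1-p_r)e^{-u}+p_re^u\big)^B.$$

For large $B$, the choice $u=1$ gives $p_2\le e^{1/2}(3/4)^B\le e^{-B/4}$. The choice $u=B/8$ then gives

$$p_3\le e^{B^2/128}(2e^{-B/8})^B\le e^{-B^2/10}.$$

If $i$ nodes of layer 3 are negative, the output has input at least $R-2i$. The hazard rate of the standard normal law is at most $R+1$ on $(-\infty,R]$. So the output is then negative with probability at most $\frac\kappa2e^{2i(R+1)}$. Summing over $i$,

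$$p\le\frac\kappa2\big(1+p_3e^{2(R+1)}\big)^B\le\kappa$$

for large $R$. ∎
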